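# A finite staircase for the periodically driven Dyson equation on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large $N$ limit of the unitary Dyson Brownian motion with a drift $b(t,x)$ that is periodic in time and $C^1$ in space. The limit flow has a rotation number, and we ask at which values this number can lock when a constant is added to the drift. For a single particle, every rational value can be locked. We prove that the Dyson gas can lock only at fractions $p/q$ with $q<2L$, where $L$ is the time average of $\max_x\partial_xb$. This bound is optimal up to a factor $\log 2$. For drifts close to a first harmonic, in particular for the Josephson drift with arbitrary amplitudes, only integers can be locked. At every other rotation number, a unique periodic solution attracts all solutions exponentially fast, and after a transient it approximates the particle system uniformly in time. At any rational rotation number $p/q$, every solution converges to a solution whose period is $q$ times that of the drift.

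## 1. Introduction

Bertucci and Pesce [BP] lift the eigenangles of the unitary Dyson Brownian motion to a periodic system of particles on the line, and show that the lifted dynamics preserves order. An order-preserving lift is also the starting point of Poincaré's theory of circle maps. This suggests driving the gas with a drift $b(t,x)$ of period $T$ in time and counting its turns. The limit equation is
$$\partial_t\mu+\partial_x\big(\mu\,(H[\mu]+b)\big)=0\quad\text{on }\mathbb T=\mathbb R/2\pi\mathbb Z,\qquad H[\mu]=\mathrm{P.V.}\cot(\cdot/2)*\mu .\tag{1.1}$$
Throughout, $b$ and $\partial_xb$ are continuous, and *solution* means the limit of the particle system, which we construct in Section 2. The mean number of turns per period is a rotation number $\alpha$, independent of the initial condition. Let $\alpha(E)$ be the rotation number of the drift $b+E$. A value is *locked* if $\alpha(E)$ takes it on an interval of positive length. Which values can a Dyson gas lock?

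For one particle, the graph of $\alpha(E)$ is typically a devil's staircase [A]. Consider $\dot x=v(x)+E+Bf(t)$. In the Josephson case $v=\sin$, only integers are locked, as shown by Buchstaber, Karpov and Tertychnyi [BKT]. This property is fragile. Glutsyuk and Rybnikov [GR] proved that for every analytic $v$ with at least two different harmonics, there is an analytic periodic $f$ for which every rational is locked for some $B$.

We show that the logarithmic repulsion removes all but finitely many steps in each bounded range of $E$. A locked value must be a fraction $p/q$ with
$$q<2L,\qquad L=\frac1T\int_0^T\max_x\partial_xb(t,x)\,dt$$
(Theorem 6.1). For $b=v(x)+Bf(t)$ this reads $q<2\max v'$, whatever $B$ and $f$ are. Conversely, if $q<(2\log2)L_0$, then $p/q$ is locked by some smooth drift with $L\le L_0$ (Theorem 6.3). The quantization of [BKT] survives the interaction and becomes stable: only integers are locked as soon as $\partial_xb$ is uniformly at distance less than $\sqrt2/3$ from a function $a_1(t)\cos x+a_2(t)\sin x$.

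We also describe the dynamics. Suppose that $\alpha$ is not one of the exceptional values just listed. Then there is a unique $T$-periodic solution, its density is bounded above and below, and it attracts every solution exponentially fast. The empirical measure of $N$ particles is at expected distance $O(e^{-ct}+N^{-1/3})$ from it (Theorem 5.1). No smallness, convexity or Diophantine condition is needed. For any drift with $\alpha=p/q$, every solution converges to a $qT$-periodic one (Theorem 5.2).

Without drift, convergence to the uniform measure is proved in [CL, BP], and in $L^\infty$ by Pesce [Pe]. On the line, the comparison method is developed in [BDLL], uniform-in-time propagation of chaos is proved for a quadratic potential in [GLM], and convergence to equilibrium for a family of double wells in [DGM]. On the circle, the free functional inequalities of [HPU, Po] concern drifts $b=-Q'$ with $Q''>-1/2$. This falls in the range $L\le1/2$, where our list of exceptional values is empty. Rotation numbers and hull functions are classical for driven Frenkel–Kontorova chains [BM, Q, S] and for dislocation dynamics [IMR], and Section 3 adapts these ideas. To our knowledge, mode locking has not been studied for (1.1), and no bound on the locked denominators is known for those models.

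The main step is a lower bound on the density of a periodic solution (Section 4). If this bound fails, the solution carries a point of vacuum that the flow does not compress on average. By periodicity, this point has copies that cut the gas into arcs of prescribed masses, and there are $q$ of them when $\alpha=p/q$. A convexity inequality shows that the repulsion closes these points at a mean rate larger than $q/2$, while the drift opens them at a mean rate at most $L$. The vacuum is detected by a localized maximum principle for the spacings, in the spirit of the nonlocal maximum principles used in [BP]. For drifts close to a first harmonic we replace lengths by cross-ratios, a standard device of one-dimensional dynamics [MS].

## 2. The driven Dyson model: from particles to the flow

### 2.1. Notation

A *drift* is a continuous function $b(t,x)$, $T$-periodic in $t$ and $2\pi$-periodic in $x$, such that $\partial_xb$ is continuous. We fix $\Lambda>0$ with $|\partial_xb|\le\Lambda$, and set
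$$\kappa(z)=\frac1{2\sin^2(z/2)}=-\frac{d}{dz}\cot(z/2).$$
This function is convex on $(0,2\pi)$ and satisfies $\kappa(z)\ge\max(1/2,\,2/z^2)$. We compare probability measures on $\mathbb T$ by
$$\operatorname{dist}(\mu,\nu)=\sup_{I\text{ arc}}|\mu(I)-\nu(I)|.$$

Let $\mathcal X$ be the set of nondecreasing right-continuous functions $X:\mathbb R\to\mathbb R$ with $X(s+1)=X(s)+2\pi$. We call $s$ a *label*. We write $\|\cdot\|$ for the norm of $L^2(0,1)$, $\overline X=\int_0^1X$, and $\tau_cX=X(\cdot+c)$. Let $\mu_X$ be the image of Lebesgue measure on $[0,1)$ under $X \bmod 2\pi$. Every probability measure on $\mathbb T$ is of this form, and $\mu_X=\mu_Y$ if and only if $Y=\tau_cX$ for some $c$. Jumps of $X$ are gaps in the support of $\mu_X$. We have
$$\overline{\tau_cX}=\overline X+2\pi c,\qquad \overline X+2\pi(s-1)\le X(s)\le\overline X+2\pi s.\tag{2.1}$$
In particular, $\overline X=\overline Y$ implies $\tau_{-1}Y\le X\le\tau_1Y$. By Helly's theorem, $\mathcal X_0=\{X\in\mathcal X:\overline X=0\}$ is a compact convex subset of $L^2(0,1)$. Convergence in $L^2$ is equivalent, in $\mathcal X$, to convergence at the continuity points of the limit.

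We say that $Y$ has *slope at least $v$* if $Y(s')-Y(s)\ge v(s'-s)$ for $s<s'$. In that case $\mu_Y\le dx/v$. If $Y$ is $V$-Lipschitz, then $\mu_Y\ge dx/V$. Finally, let
$$\delta(X,Y)=\inf\{a'-a:\ \tau_aY\le X\le\tau_{a'}Y\}\in[0,2].$$
This is a pseudometric, unchanged by shifting either argument. Passing to inverse functions gives $\operatorname{dist}(\mu_X,\mu_Y)\le\delta(X,Y)$.

**Lemma 2.1.** *Let $Y$ have slope at least $v>0$ and let $h_0=(3\|X-Y\|^2/v^2)^{1/3}$. If $h_0<h\le1$, then $\tau_{-h}Y\le X\le\tau_hY$. Consequently $\delta(X,Y)\le2h_0$ in all cases.*

*Proof.* If $X(s)>Y(s+h)$, then $(X-Y)(s+u)\ge v(h-u)$ for $0\le u\le h$. This gives $\|X-Y\|^2\ge v^2h^3/3$, a contradiction. The other inequality is symmetric. ∎

### 2.2. The periodic system of particles

For $N\ge2$ and $0\le\sigma\le2/\sqrt N$, we consider increasing sequences $(x_i)_{i\in\mathbb Z}$ with $x_{i+N}=x_i+2\pi$ that solve
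$$dx_i=\Big(\frac1N\sum_{k=1}^{N-1}\cot\frac{x_i-x_{i+k}}2+b(t,x_i)\Big)dt+\sigma\,dB^{\,i\bmod N}.\tag{2.2}$$
The unitary Dyson Brownian motion of [BP] is the case $b=0$, $\sigma=2/\sqrt N$. For $b=0$ and $0<\sigma\le2/\sqrt N$, there is a unique global strong solution from any strictly ordered initial condition, and it has no collision [CL], [BP, Section 2]. Girsanov's theorem and local pathwise uniqueness extend this to our drifts. We write $\hat x_t(s)=x_{\lfloor Ns\rfloor}(t)$, so that the empirical measure is $\mu^N_t=\mu_{\hat x_t}$.

Most of our work is done at $\sigma=0$. The spacings $d_i=x_{i+1}-x_i$ then satisfy
$$\dot d_i=\frac2N\cot\frac{d_i}2-\frac1N\sum_{j\not\equiv i,i+1}\int_{x_i}^{x_{i+1}}\kappa(x_j-\xi)\,d\xi+\int_{x_i}^{x_{i+1}}\partial_xb(t,\xi)\,d\xi,\tag{2.3}$$
where $j$ runs over classes modulo $N$. Let $\psi$ be the positive solution of
$$\dot\psi=2\cot(\psi/4)-\Lambda\psi,\qquad\psi(0+)=0.$$
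It increases to a limit $v_*\in(0,2\pi)$. Put $g(t)=e^{-\Lambda t}(1-e^{-t/2})$.

**Lemma 2.2.** *Let $\sigma=0$. Solutions are global and satisfy $Nd_i(t)\ge\psi(t)$. Let $x$ and $y$ be solutions with drifts $b$ and $b+\varepsilon$, where $\varepsilon\ge0$. Let $w=y-x$ and $\bar w=\frac1N\sum_{i=1}^Nw_i$.*

1. *If $\varepsilon=0$, the $\ell^2$ and $\ell^\infty$ norms of $(w_1,\dots,w_N)$ grow at most by the factor $e^{\Lambda t}$.*
2. *If $\varepsilon=0$ and $w(0)\ge0$, then $w_i(t)\ge g(t)\bar w(0)$ for all $i$.*
3. *If $w(0)=0$, then $\varepsilon te^{-\Lambda t}\le w_i(t)\le\varepsilon te^{\Lambda t}$ for all $i$.*

*Proof.* Let $d=d_i$ be a smallest spacing. The $N-2$ intervals $[x_j-x_{i+1},x_j-x_i]$, $i+2\le j\le i+N-1$, have length $d$, have disjoint interiors, and lie in $[d,2\pi-d]$. The sum in (2.3) is therefore at most
$$2\int_d^{Nd/2}\kappa=2\cot(d/2)-2\cot(Nd/4).$$
So $v=N\min_id_i$ satisfies $\dot v\ge2\cot(v/4)-\Lambda v$ almost everywhere. This proves the first assertion.

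By the mean value theorem,
$$\dot w_i=\frac1N\sum_{j\not\equiv i}a_{ij}(w_j-w_i)+c_iw_i+\varepsilon,\qquad a_{ij}=a_{ji}\ge\tfrac12,\quad|c_i|\le\Lambda .$$
Symmetry and the maximum principle give 1 and 3, and show that $w\ge0$ is preserved. In case 2, we have $\bar w(t)\ge e^{-\Lambda t}\bar w(0)$, and $m=\min_iw_i$ satisfies $\dot m\ge\frac12(\bar w-m)-\Lambda m$. Integrating gives 2. ∎

By item 1, the deterministic flow extends continuously to initial conditions with ties. The extension is strictly ordered and solves (2.2) for $t>0$, and Lemma 2.2 remains valid.

For $X\in\mathcal X$ and $s\in\mathbb R$, let $U^N_tX(s)=x_0(t)$, where $x$ is the deterministic solution with $x_i(0)=X(s+i/N)$. Then $x_i(t)=U_t^NX(s+i/N)$ for all $i$. By Lemma 2.2, $U^N_t$ maps $\mathcal X$ to itself, preserves order, commutes with every $\tau_c$, and is $e^{\Lambda t}$-Lipschitz in $L^2$.

### 2.3. The limit flow

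The proof of the next statement is the Cauchy sequence argument of Guillin, Le Bris and Monmarché [GLM], transposed to the circle.

**Proposition 2.3.** *There are maps $U_t:\mathcal X\to\mathcal X$ and constants $C_t$, depending only on $\Lambda$ and $t$ and locally bounded in $t$, such that*
$$\|U^N_tX-U_tX\|^2\le C_t/N,\qquad\mathbb E\|\hat x_t-U_t\hat x_0\|^2\le C_t/N\tag{2.4}$$
*for every $X\in\mathcal X$ and every solution of (2.2). Moreover:*

1. *$U_t$ commutes with shifts, $U_{t+T}=U_tU_T$, and $U_t$ is $e^{\Lambda t}$-Lipschitz in $L^2$ and in $L^\infty$.*
2. *If $X\le Y$, then $U_tY\ge U_tX+g(t)(\overline Y-\overline X)$.*
3. *The flow $U'$ of $b+\varepsilon$, with $\varepsilon\ge0$, satisfies $\varepsilon te^{-\Lambda t}\le U'_tX-U_tX\le\varepsilon te^{\Lambda t}$.*
4. *$U_tX$ has slope at least $\psi(t)$.*
5. *$\mu_t=\mu_{U_tX}$ satisfies, for all $\varphi\in C^2(\mathbb T)$,*
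$$\frac d{dt}\int\varphi\,d\mu_t=\frac12\iint(\varphi'(x)-\varphi'(y))\cot\frac{x-y}2\,d\mu_t\,d\mu_t+\int b\varphi'\,d\mu_t .$$

*Proof.* Let $x$ solve (2.2), and let $y$ be a deterministic solution with $M$ particles. For $s,s'\in[0,1)$, put $a=\hat x_t(s)-\hat x_t(s')$ and $a'=\hat y_t(s)-\hat y_t(s')$. After symmetrization, the contribution of the interaction to the Itô differential of $\|\hat x_t-\hat y_t\|^2$ is
$$\iint(a-a')\big(\cot(a/2)-\cot(a'/2)\big)\,ds\,ds'\,dt,$$
with the convention $\cot0=0$. If $a$ and $a'$ are both nonzero, they lie in the same component of $(-2\pi,2\pi)\setminus\{0\}$, and the integrand is nonpositive. Otherwise the integrand is at most $2$, because $z\cot(z/2)\le2$. The second case occurs on a set of measure at most $1/N+1/M$. Gronwall's lemma gives
$$\mathbb E\|\hat x_t-\hat y_t\|^2\le e^{2\Lambda t}\big(\|\hat x_0-\hat y_0\|^2+t(2/N+2/M+\sigma^2)\big).$$

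Every $Y\in\mathcal X$ satisfies $\|Y-Y(\lfloor N\cdot\rfloor/N)\|\le2\pi/\sqrt N$. Hence $U^N_tX$ is within $2\pi/\sqrt N$ of the step function of the deterministic solution started from $(X(i/N))_i$. It follows that $(U^N_tX)_N$ is a Cauchy sequence. We call its limit $U_tX$, and letting $M\to\infty$ gives (2.4).

Items 1–4 follow from Lemma 2.2. The inequalities pass to the limit almost everywhere, and then hold everywhere by right-continuity. For item 2, note that the mean of $Y-X$ over $s+\mathbb Z/N$ tends to $\overline Y-\overline X$. Item 5 holds for the deterministic empirical measures up to a diagonal term $O(1/N)$, and its kernel is continuous. ∎

We call $(\mu_{U_tX})_{t\ge0}$ *the solution* of (1.1) with initial condition $\mu_X$. For $b=0$ it is the limit studied in [CL, BP]. By items 1 and 2,
$$\delta(U_tX,U_tY)\le\delta(X,Y).\tag{2.5}$$
All these statements hold equally for the flow started at any other time.

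## 3. Rotation number and hull functions

Let $P=U_T$ and $P_N=U^N_T$.

**Proposition 3.1.** *There is a unique $\alpha\in\mathbb R$ such that $PZ=\tau_\alpha Z$ for some $Z\in\mathcal X$. For all $X\in\mathcal X$ and $n\ge0$,*
$$\big|\overline{P^nX}-\overline X-2\pi n\alpha\big|\le2\pi .\tag{3.1}$$
*The same holds for $P_N$ with a number $\alpha_N$, and $\alpha_N\to\alpha$.*

*Proof.* The map $X\mapsto\tau_{-c}PX$, with $c=\overline{PX}/2\pi$, is continuous from $\mathcal X_0$ to itself. Schauder's theorem gives a fixed point $Z$, and $PZ=\tau_\alpha Z$ for some $\alpha$.

Given $X$, shift $Z$ so that $\overline Z=\overline X$. Then $\tau_{-1}Z\le X\le\tau_1Z$, and so $\tau_{n\alpha-1}Z\le P^nX\le\tau_{n\alpha+1}Z$. This proves (3.1) and the uniqueness of $\alpha$.

The same proof applies to $P_N$. Finally, (2.4) gives $\limsup_N|\alpha_N-\alpha|\le2/n$ for every $n$. ∎

We call $\alpha$ the *rotation number* and $Z$ a *hull function*. We write $Z_t=U_tZ$. Then
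$$Z_{t+T}=\tau_\alpha Z_t,\tag{3.2}$$
so $\mu_{Z_t}$ is a $T$-periodic solution. Since $Z_t$ is a shift of $Z_{t+nT}$ for every $n$, it has slope at least $v_*$. In the same way, if $Z^N$ is a hull function of $P_N$ and $Z_t^N=U_t^NZ^N$, then
$$Z^N_t(s+1/N)-Z^N_t(s)\ge v_*/N.\tag{3.3}$$

## 4. Regularity of hull functions

For $u\in C^1(\mathbb T)$ and $x\ne y$, define
$$\mathcal Du(x,y)=u'(x)+u'(y)-\cot\frac{x-y}2\,\big(u(x)-u(y)\big).$$
The operator $\mathcal D$ vanishes on $1$, $\cos$ and $\sin$, and $|\mathcal Du|\le4\|u'\|_\infty$. We associate two numbers with the drift:
$$L=\frac1T\int_0^T\max_x\partial_xb(t,x)\,dt,\qquad S=\frac1T\int_0^T\sup_{x\ne y}\mathcal D[b(t,\cdot)](x,y)\,dt .$$
Neither changes when a function of $t$ is added to $b$.

**Definition 4.1.** The drift is *nonresonant* if at least one of the following conditions holds:

- **(H1)** $\alpha$ is not a fraction $p/q$ with $1\le q<2L$;
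- **(H2)** $\alpha\notin\mathbb Z$ and $S<4\sqrt2/3$.

**Theorem 4.2.** *A nonresonant drift has a Lipschitz hull function.*

The proof occupies this section. We first bound the spacings of the particles in a small window of labels. We deduce that, in the absence of a Lipschitz hull function, there is a point of vacuum that is not compressed on average. We then exclude such a point under (H1) and under (H2).

### 4.1. A localized maximum principle

**Lemma 4.3.** *Let $0<\eta\le1/4$, $N\ge1/\eta$, $s_0\in\mathbb R$ and $Y_t=U^N_tX$. Define*
$$\Gamma(t)=\max_{Y_t(s_0-\eta)\le\xi\le Y_t(s_0+\eta)}\Big\{\partial_xb(t,\xi)-\frac1N\sum_{2\eta\le j/N\le1-2\eta}\kappa\big(Y_t(s_0+j/N)-\xi\big)\Big\}.$$
*Suppose that $N(X(s+1/N)-X(s))\le V$ whenever $[s,s+1/N]\subset[s_0-\eta,s_0+\eta]$. Then*
$$N^2\big(Y_t(s_0+1/N)-Y_t(s_0)\big)^2\le V^2\exp\Big(2\int_0^t\Gamma\Big)+\frac{160}\eta\,te^{2\Lambda t}.$$

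*Proof.* Let $x_i(t)=Y_t(s_0+i/N)$ and $n_0=\lfloor\eta N\rfloor\ge\eta N/2$. Put
$$\chi_i=1-i^2/n_0^2,\qquad M(t)=\max_{|i|<n_0}\chi_iNd_i(t).$$
The function $M$ is locally Lipschitz for $t>0$. Fix a time at which it is differentiable and a maximizing index $i$. Write $d=d_i$, $R=n_0\chi_i$ and $k_0=\lfloor R/8\rfloor$.

For $1\le k\le k_0$, put $z=k/R\le1/8$. We have $\chi_{i\pm k}/\chi_i=1\mp a-e$ with $|a|\le2z$ and $0\le e\le z^2$. In particular $\chi_{i\pm k}>0$, so $|i\pm k|<n_0$. Since $i$ is a maximizer,
$$\frac{d_{i+k}+d_{i-k}}{2d}\le\frac{1-e}{(1-e)^2-a^2}\le\frac1{1-6z^2}\le1+7z^2 .$$
Hence the numbers $A^\pm_k=(d_{i\pm1}+\dots+d_{i\pm k})/d$ satisfy
$$\tfrac12(A_k^++A_k^-)\le k(1+7k^2/R^2).$$

Let $f(A)=1/(A(A+1))$. Since $\kappa(z)\ge2/z^2$, the terms $j=i+1+k$ and $j=i-k$ of the sum in (2.3) are at least $\frac2df(A_k^+)$ and $\frac2df(A_k^-)$. The function $f$ is convex and decreasing, and $f(\lambda k)\ge\lambda^{-2}f(k)\ge(3-2\lambda)f(k)$ for $\lambda\ge1$. These $2k_0$ terms therefore add up to at least
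$$\frac4d\sum_{k=1}^{k_0}\frac{1-14k^2/R^2}{k(k+1)}\ge\frac4d\Big(1-\frac1{k_0+1}-\frac{14k_0}{R^2}\Big)\ge\frac4d\Big(1-\frac{10}R\Big).$$
The bound is also true when $k_0=0$. Its leading part cancels the term $2\cot(d/2)\le4/d$ in (2.3).

The indices used so far lie in $(-n_0,n_0]$, so they differ modulo $N$ from those appearing in $\Gamma$. The latter terms, together with the drift, contribute at most $\Gamma d$ to (2.3). All other terms contribute negatively. Thus
$$\frac{\dot M}M\le\Gamma+\frac{40}{Nd^2R}=\Gamma+\frac{40N\chi_i}{n_0M^2}\le\Gamma+\frac{80}{\eta M^2}.$$
So $\frac d{dt}M^2\le2\Gamma M^2+160/\eta$. We conclude using $\Gamma\le\Lambda$, $M(0)\le V$ and $\chi_0=1$. ∎

As a first consequence, the flow does not create gaps.

**Corollary 4.4.** *For all $X\in\mathcal X$, $s\in\mathbb R$ and $t\ge0$,*
$$U_tX(s)-U_tX(s-)\le2e^{\Lambda t}\big(X(s)-X(s-)\big).$$

*Proof.* Let $\widetilde X\in\mathcal X$ equal the constant $X(s)$ on $[s-2\eta,s+2\eta)$, and equal $X$ on the rest of a period. Apply Lemma 4.3 with $V=0$ at every $s_0$ with $|s_0-s|<\eta$, and let $N\to\infty$. This shows that $U_t\widetilde X$ is Lipschitz near $s$. The jump of $U_tX$ at $s$ is therefore at most $2e^{\Lambda t}\|X-\widetilde X\|_\infty$. Let $\eta\to0$. ∎

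### 4.2. A point of vacuum that is not compressed

For a hull function $Z$, let
$$K_t(\xi)=\int\kappa(z-\xi)\,\mu_{Z_t}(dz)\in(0,+\infty].$$
Outside the support, $-K_t$ is the derivative of $H[\mu_{Z_t}]$.

**Proposition 4.5.** *Suppose that no hull function is Lipschitz. Then there is a hull function $Z$ with the following property. For every $n\ge1$, there are a label $s_0$, an integrable function $\gamma$ on $(0,nT)$ and points $\xi(t)\in[Z_t(s_0-),Z_t(s_0)]$ such that*
$$\int_0^{nT}\gamma\ge0,\qquad\gamma(t)\le\partial_xb(t,\xi(t))-K_t(\xi(t))\quad\text{for a.e. }t.\tag{4.1}$$

*Proof.* Let $Z^N\in\mathcal X_0$ be hull functions of $P_N$. Along a subsequence, $Z^N\to Z$. By (2.4), $Z^N_t\to Z_t$ for all $t$, and $Z$ is a hull function of $P$. Let
$$V_N=\sup_sN\big(Z^N(s+1/N)-Z^N(s)\big)\le2\pi N.$$
If $V_N$ had a bounded subsequence, $Z$ would be Lipschitz. Hence $V_N\to\infty$. The numbers $\eta_N=V_N^{-1/2}$ satisfy $\eta_N\to0$ and $N\eta_N\to\infty$.

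Since $Z^N_{nT}$ is a shift of $Z^N$, there is $s_N\in[0,1]$ with
$$N\big(Z^N_{nT}(s_N+1/N)-Z^N_{nT}(s_N)\big)\ge V_N-1.$$
We may assume that $s_N\to s_0$. Let $\Gamma_N$ be the function of Lemma 4.3 for $Z^N$, $s_N$ and $\eta_N$. That lemma gives
$$(V_N-1)^2\le V_N^2\exp\Big(2\int_0^{nT}\Gamma_N\Big)+O(V_N^{1/2}).$$
Thus $\liminf_N\int_0^{nT}\Gamma_N\ge0$. Set $\gamma=\limsup_N\Gamma_N$. Since $\Gamma_N\le\Lambda$, Fatou's lemma gives $\int_0^{nT}\gamma\ge0$, and $\gamma$ is integrable.

Fix $t>0$. Choose a subsequence along which $\Gamma_N(t)\to\gamma(t)$ and the maximizers $\xi_N$ converge to a point $\xi(t)$. By monotonicity, $\xi(t)\in[Z_t(s_0-),Z_t(s_0)]$. The normalized sum in $\Gamma_N(t)$ is the integral over $u\in(0,1)$ of a nonnegative step function, which converges almost everywhere to $\kappa(Z_t(s_0+u)-\xi(t))$. A second application of Fatou's lemma gives (4.1). ∎

### 4.3. Proof of Theorem 4.2 under (H1)

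**Lemma 4.6.** *Let $Y\in\mathcal X$ have slope at least $v>0$, and let $0<h\le1$. Let $s_1,\dots,s_n$ be labels at mutual distance at least $h$ in $\mathbb R/\mathbb Z$, and let $\xi_k\in[Y(s_k-),Y(s_k)]$. Then*
$$\frac1n\sum_{k=1}^n\int\kappa(z-\xi_k)\,\mu_Y(dz)\ge\frac{n^2h}2\Big(1+\frac{n^2h^2v^2}{48}\Big).$$

*Proof.* We may assume $s_1<\dots<s_n<s_1+1$. Extend the sequences by $s_{k+n}=s_k+1$ and $\xi_{k+n}=\xi_k+2\pi$. For $0<u<h$, the point $y_k=Y(s_k+u)$ lies in $(\xi_k,\xi_{k+1})$. Hence
$$a(u)=\sum_{k=1}^n(y_k-\xi_k)\in(0,2\pi).$$
For $0\le m<n$, the numbers $y_{k+m}-\xi_k$, $1\le k\le n$, lie in $(0,2\pi)$ and have sum $a(u)+2\pi m$. By convexity of $\kappa$ and the classical multiplication formula for $1/\sin^2$,
$$\frac1n\sum_{m=0}^{n-1}\sum_{k=1}^n\kappa(y_{k+m}-\xi_k)\ge\sum_{m=0}^{n-1}\kappa\Big(\frac{a(u)+2\pi m}n\Big)=n^2\kappa(a(u)).$$
The intervals $(s_k,s_k+h)$ are disjoint modulo $1$. The left side of the statement is therefore at least $n^2\int_0^h\kappa(a(u))\,du$.

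Finally, $\kappa(a)\ge\frac12+\frac18(a-\pi)^2$. Since $a$ has slope at least $nv$, we have $\int_0^h(a-\pi)^2\ge n^2v^2h^3/12$. ∎

Assume (H1). We choose $n$ and $h$ so that the points $0,\alpha,\dots,(n-1)\alpha$ are at mutual distance at least $h$ modulo $1$, and so that
$$B:=\frac{n^2h}2\Big(1+\frac{n^2h^2v_*^2}{48}\Big)>L .$$

- If $\alpha=p/q$ in lowest terms, take $n=q$ and $h=1/q$. Then $B>q/2\ge L$.
- If $\alpha$ is irrational, infinitely many reduced fractions $p/n$ satisfy $|\alpha-p/n|<1/(2n^2)$. Take one with $n>4L$, and $h=1/(2n)$. Then $B>n/4>L$.

Suppose that no hull function is Lipschitz, and apply Proposition 4.5 with this $n$. By (3.2), for $0<t<T$ and $0\le k<n$,
$$\xi(t+kT)\in\big[Z_t((s_0+k\alpha)-),\,Z_t(s_0+k\alpha)\big],\qquad K_{t+kT}=K_t.$$
Lemma 4.6 and (4.1) give, for almost every $t\in(0,T)$,
$$\sum_{k=0}^{n-1}\gamma(t+kT)\le n\big(\max_x\partial_xb(t,x)-B\big).$$
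Integrating, we obtain $0\le nT(L-B)<0$, a contradiction. ∎

### 4.4. Proof of Theorem 4.2 under (H2)

Irrational rotation numbers satisfy (H1), so we may assume $\alpha=p/q$ in lowest terms with $q\ge2$. Suppose that no hull function is Lipschitz. Take $Z$ and $s_0$ from Proposition 4.5 with $n=q$, and write $\mu_t=\mu_{Z_t}$. Let
$$m=\lfloor q/2\rfloor/q\in[\tfrac13,\tfrac12],\qquad s_1=s_0+m,\qquad l_i(t)=Z_t(s_i-),\qquad r_i(t)=Z_t(s_i)\quad(i=0,1).$$
These four functions increase by $2\pi p$ when $t$ increases by $qT$. Choose $k\ge0$ with $k\alpha\equiv m\pmod 1$. By (3.2), $(l_1,r_1)(t)$ equals $(l_0,r_0)(t+kT)$ up to a fixed multiple of $2\pi$. The slope bound shows that $l_1-r_0$ and $l_0+2\pi-r_1$ are at least $v_*/3$.

By Corollary 4.4 and periodicity, there are only two cases:

- **(a)** $l_i(t)=r_i(t)$ for all $t$ and both $i$;
- **(b)** $r_i(t)-l_i(t)$ is bounded below by a positive constant.

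In case (a), (4.1) shows that $K_t(r_i(t))$ is locally integrable in $t$. Put
$$f_z(x)=\cot\frac{x-z}2,\qquad u_t(x)=b(t,x)+\int f_z(x)\,\mu_t(dz).$$

#### 4.4.1. Motion of the endpoints

We claim that $u_t(r_i(t))$ and $u_t(l_i(t))$ are locally integrable, and that
$$r_i(t)-\int_0^tu_{t'}(r_i(t'))\,dt'\ \text{ is nonincreasing},\qquad l_i(t)-\int_0^tu_{t'}(l_i(t'))\,dt'\ \text{ is nondecreasing}.\tag{4.2}$$

Let $A=(s_i,s_i+\eta)$ with $0<\eta<1$. In the equation for $\int_AZ^N_t$, the interactions inside $A$ cancel. This leaves
$$\frac d{dt}\int_AZ^N_t=\int_Ab(t,Z^N_t)+\frac1N\sum_{j=1}^{N-1}\int_{\{s\in A:\ s+j/N\notin A+\mathbb Z\}}\cot\frac{Z^N_t(s)-Z^N_t(s+j/N)}2\,ds .$$
The last domain has measure at most $\min(j,N-j)/N$. By (3.3), each of the last integrals is thus bounded by $2/v_*$. Bounded convergence gives, after integration in time,
$$\frac d{dt}\int_AZ_t=\int_Ab(t,Z_t)+\int_A\int_{s_i+\eta}^{s_i+1}\cot\frac{Z_t(s)-Z_t(s')}2\,ds'\,ds .$$
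By monotonicity, the last integrand is at most $\cot\frac{r_i(t)-Z_t(s')}2$. The positive part of this function is bounded in case (b). In case (a), the function is locally integrable in $(t,s')$, because $|\cot(z/2)|\le\sqrt{2\kappa(z)}$.

We may therefore divide by $\eta$ and let $\eta\to0$, by monotone convergence. We obtain
$$r_i(t_2)-r_i(t_1)\le\int_{t_1}^{t_2}u_t(r_i(t))\,dt\qquad(t_1<t_2).$$
The left side is finite, so the integrand is integrable. The argument for $l_i$ is the same, with $A=(s_i-\eta,s_i)$.

#### 4.4.2. The repulsion contracts cross-ratios

The addition formula for the cotangent gives
$$\mathcal Df_z(x,y)=-\tfrac12\big(f_z(x)-f_z(y)\big)^2 .$$
Let $x\in[l_0,r_0]$, $y\in[l_1,r_1]$ and $\lambda=y-x$. For $x<z<y$,
$$|f_z(x)-f_z(y)|=\cot\frac{z-x}2+\cot\frac{y-z}2\ge2\cot\frac\lambda4 .$$
On the complementary arc, the corresponding lower bound is $2\tan(\lambda/4)$. The two arcs have masses $m$ and $1-m$. Therefore
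$$\int\mathcal Df_z(x,y)\,\mu_t(dz)\le-2m\cot^2\frac\lambda4-2(1-m)\tan^2\frac\lambda4\le-4\sqrt{m(1-m)}\le-\frac{4\sqrt2}3 .\tag{4.3}$$

#### 4.4.3. Conclusion of the proof

In case (a), (4.2) says that $r_i$ is absolutely continuous and $\dot r_i=u_t(r_i)$. The definition of $\mathcal D$ then gives
$$\frac d{dt}\log\sin^2\frac{r_1-r_0}2=\sum_{i=0,1}\big(\partial_xb(t,r_i)-K_t(r_i)\big)-\mathcal D[b(t,\cdot)](r_0,r_1)-\int\mathcal Df_z(r_0,r_1)\,\mu_t(dz).$$
Integrate over $(0,qT)$. The left side gives $0$. Each term of the sum has a nonnegative integral, by (4.1) and periodicity. With (4.3), we get $0\ge qT(4\sqrt2/3-S)>0$, a contradiction.

In case (b), consider
$$\Phi(l_0,r_0,l_1,r_1)=\int_{l_0}^{r_0}\int_{l_1}^{r_1}\kappa(x-y)\,dy\,dx .$$
It is smooth and positive on the convex set $\{l_0<r_0<l_1<r_1<l_0+2\pi\}$. It increases in $r_0,r_1$ and decreases in $l_0,l_1$. Since $\kappa'(z)=-\kappa(z)\cot(z/2)$, every function $f$ that is $C^1$ near the two intervals satisfies
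$$\sum_{a\in\{l_0,r_0,l_1,r_1\}}f(a)\,\partial_a\Phi=\int_{l_0}^{r_0}\int_{l_1}^{r_1}\kappa(x-y)\,\mathcal Df(x,y)\,dy\,dx .$$
Apply this to $b(t,\cdot)$ and to $f_z$, and integrate in $z$. By (4.3), for almost every $t$,
$$\sum_au_t(a)\,\partial_a\log\Phi\le\sup\mathcal D[b(t,\cdot)]-\frac{4\sqrt2}3 .$$
By (4.2), each endpoint $a$ is the sum of a primitive of $u_t(a)$ and of a monotone function that moves in the direction in which $\Phi$ decreases. On each interval of a fine partition of $[0,qT]$, we discard the monotone increment and apply Taylor's formula to the other one. Refining the partition gives
$$\log\Phi\big|_{t=qT}-\log\Phi\big|_{t=0}\le qT\Big(S-\frac{4\sqrt2}3\Big)<0 .$$
But $\Phi$ is $qT$-periodic along the flow. This contradiction proves Theorem 4.2. ∎

## 5. Long time behaviour

### 5.1. Exponential synchronization for nonresonant drifts

**Theorem 5.1.** *Let $b$ be nonresonant. Then (1.1) has a unique $T$-periodic solution $\rho_t$. There are constants $c,C>0$, depending only on $b$ and $T$, such that:*

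1. *$\rho_t$ has a density between $c$ and $C$ for every $t$;*
2. *every solution satisfies $\operatorname{dist}(\mu_t,\rho_t)\le Ce^{-ct}$;*
3. *for all $N\ge2$, all $0\le\sigma\le2/\sqrt N$ and every initial condition of (2.2),*
$$\mathbb E\operatorname{dist}(\mu^N_t,\rho_t)\le C\big(e^{-ct}+N^{-1/3}\big)\qquad\text{for all }t\ge0.$$

*Proof.* Let $Z$ be a $V$-Lipschitz hull function, and set $\rho_t=\mu_{Z_t}$. The $L^\infty$ bound of Proposition 2.3, applied to $Z$ and its shifts, shows that $Z_t$ is $Ve^{\Lambda T}$-Lipschitz for $t\le T$. It also has slope at least $v_*$. This proves 1.

Suppose that $\tau_aZ\le X\le\tau_{a'}Z$. Put
$$\beta=\frac{\overline X-\overline Z}{2\pi}\in[a,a'],\qquad\theta=\frac{2\pi g(T)}V\in(0,1).$$
By item 2 of Proposition 2.3 and the Lipschitz bound,
$$PX\ge\tau_{a+\alpha}Z+2\pi g(T)(\beta-a)\ge\tau_{a+\alpha+\theta(\beta-a)}Z .$$
In the same way, $PX\le\tau_{a'+\alpha-\theta(a'-\beta)}Z$. Hence
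$$\delta(PX,Z)\le(1-\theta)\,\delta(X,Z).\tag{5.1}$$
Together with (2.5) and $\delta\le2$, this proves 2, and therefore uniqueness.

For $T\le t\le2T$, the function $U_t\hat x_{nT}$ has slope at least $\psi(T)$. The Markov property, (2.4), Lemma 2.1 and Jensen's inequality give
$$\mathbb E\,\delta(\hat x_{nT+t},U_t\hat x_{nT})\le CN^{-1/3}.\tag{5.2}$$
Let $D_n=\mathbb E\,\delta(\hat x_{nT},Z)$. By (5.1) and (5.2) with $t=T$,
$$D_{n+1}\le(1-\theta)D_n+CN^{-1/3}.$$
Thus $D_n\le2(1-\theta)^n+CN^{-1/3}/\theta$. Using (5.2) and (2.5) once more, we get 3 for all times larger than $T$. For smaller times it follows from $\operatorname{dist}\le1$. ∎

### 5.2. Rational rotation numbers

The next result needs no nonresonance condition.

**Theorem 5.2.** *Let $b$ be any drift with $\alpha=p/q$. For every solution $\mu_t$, there is a $qT$-periodic solution $\nu_t$ such that $\operatorname{dist}(\mu_t,\nu_t)\to0$.*

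*Proof.* Let $\mu_0=\mu_X$ and $Q=\tau_{-p}P^q$. By (3.1), the orbit $(Q^nX)$ is relatively compact in $L^2$. Its set $\Omega$ of limit points is compact and satisfies $Q\Omega\subset\Omega$. The functions $Q^nX$, $n\ge1$, and the elements of $\Omega$ have slope at least $v=\psi(T)$.

Let $c(Y)=\min\{c:QY\le\tau_cY\}$. Since $Q$ preserves order and commutes with shifts, $c(QY)\le c(Y)$. Moreover, $\tau_{-h}Y\le Y'\le\tau_hY$ implies $|c(Y)-c(Y')|\le2h$. By Lemma 2.1, $c(\cdot)$ is therefore continuous at functions of slope at least $v$. So it takes a constant value $c$ on $\Omega$.

Fix $Y\in\Omega$ and put $Y_k=Q^kY$. Suppose that $c>0$, and fix $n$. By minimality of $c$, there are $c_j\uparrow c$ and $s_j\to s$ with $Y_{n+1}(s_j)>Y_n(s_j+c_j)$. Therefore
$$Y_{k+1}(s)\ge Y_k((s+c)-)\tag{5.3}$$
holds for $k=n$.

We claim that if (5.3) fails for some $k$, then it fails for $k+1$. Choose $y$ with $Y_{k+1}(s)<y<Y_k((s+c)-)$, and choose $G\in\mathcal X$ equal to $y$ near $s$. Let
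$$W=\min\big(\max(G,Y_{k+1}),\,\tau_cY_k\big).$$
Then $Y_{k+1}\le W\le\tau_cY_k$, the function $W$ equals $y$ near $s$, and $\overline W>\overline{Y_{k+1}}$. By Corollary 4.4, $QW$ is continuous at $s$. Item 2 of Proposition 2.3 now gives
$$Y_{k+2}(s)<QW(s)=QW(s-)\le Y_{k+1}((s+c)-),$$
which proves the claim.

It follows that (5.3) holds for all $k\le n$. By the slope bound, $Y_{n+1}(s)-Y_0(s)\ge(n+1)vc$. By (2.1) and (3.1), the left side is at most $4\pi$. This is a contradiction for large $n$.

Thus $c\le0$. The sequence $(Y_k)$ is then nonincreasing, and it converges in $L^2$ to a fixed point $Y_\infty\in\Omega$ of $Q$. The sequence $\delta(Q^nX,Y_\infty)$ is nonincreasing by (2.5), and it tends to $0$ along a subsequence by Lemma 2.1. The solution $\nu_t=\mu_{U_tY_\infty}$ has the required properties. ∎

## 6. Mode locking

### 6.1. The staircase has finitely many steps

Let $\alpha(E)$ be the rotation number of $b+E$. The numbers $L$ and $S$ do not depend on $E$.

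**Theorem 6.1.** *The function $E\mapsto\alpha(E)$ is nondecreasing, Lipschitz and onto $\mathbb R$. If $b+E$ is nonresonant, there is $c>0$ such that*
$$|\alpha(E')-\alpha(E)|\ge c\,|E'-E|\qquad\text{for all }E'.$$
*Consequently, every locked value is a fraction $p/q$ with $q<2L$, and each bounded interval of values of $E$ meets only finitely many steps. If $S<4\sqrt2/3$, every locked value is an integer.*

*Proof.* The interactions cancel in the equation for the mean position. Hence $|2\pi\alpha(E)-TE|\le T\|b\|_\infty$.

Let $Z$ be a hull function of $b+E$. Let $P'$ be the period map of $b+E'$, and put $\varepsilon=E'-E$. Iteration and (3.1) show that $P'Z\ge\tau_aZ$ implies $\alpha(E')\ge a$, and likewise with both inequalities reversed. For $\varepsilon>0$, Proposition 2.3 gives
$$\tau_{\alpha(E)}Z+\varepsilon Te^{-\Lambda T}\le P'Z\le\tau_{\alpha(E)}Z+\varepsilon Te^{\Lambda T}.$$
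Since $Z$ has slope at least $v_*$, we obtain
$$0\le\alpha(E')-\alpha(E)\le\varepsilon Te^{\Lambda T}/v_*.$$
If $b+E$ is nonresonant, Theorem 4.2 allows us to choose $Z$ to be $V$-Lipschitz. Then $\alpha(E')-\alpha(E)\ge\varepsilon Te^{-\Lambda T}/V$. The case $\varepsilon<0$ is symmetric. ∎

**Corollary 6.2.** *Let $b(t,x)=a_0(t)+a_1(t)\cos x+a_2(t)\sin x+r(t,x)$, where the $a_i$ are continuous and $T$-periodic and $r$ is a drift with*
$$\frac1T\int_0^T\|\partial_xr(t,\cdot)\|_\infty\,dt<\frac{\sqrt2}3 .$$
*Then only integers can be locked, and the conclusions of Theorem 5.1 hold whenever $\alpha\notin\mathbb Z$. This applies to the Josephson drift $A\sin x+E+B\cos(2\pi t/T)$ for all $A$, $B$ and $E$.*

*Proof.* We have $\mathcal Db=\mathcal Dr\le4\|\partial_xr\|_\infty$, so $S<4\sqrt2/3$. ∎

### 6.2. Optimality of the bound on the denominators

We build the examples by rotating a landscape with $q$ wells. The wells are deep enough to open gaps, as in the Gross–Witten transition [GW].

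**Theorem 6.3.** *Let $T>0$, let $p/q$ be a reduced fraction, and let $L_0>q/(2\log2)$. There is a smooth $T$-periodic drift with $\partial_xb\le L_0$ such that $\alpha(E)=p/q$ for all $E$ in a neighbourhood of $0$.*

*Proof.* Choose $r\in(0,1)$ with $2L_0\log(1+r)>q$, and set
$$b_0(x)=-\frac{2L_0}q\sum_{k\ge1}\frac{r^k}k\sin(kqx),\qquad\phi(x)=\frac1{2\pi}\Big(1+\frac{2L_0}q\sum_{k\ge1}\frac{r^k}k\cos(kqx)\Big).$$
Positivity of the Poisson kernel gives $b_0'\le L_0$. We also have $H[\phi]=-b_0$, $\int_{\mathbb T}\phi=1$ and $\phi(\pi/q)<0$.

The autonomous drift $b_0+E$ can be regarded as $T'$-periodic for any $T'>0$. By (3.1), its rotation number is then $J(E)T'$, with $J(E)$ independent of $T'$. We claim that $J(E)=0$ for small $E$.

Suppose that $J(E)\ne0$, and choose $T'$ with $J(E)T'$ irrational. By Theorem 5.1, there is a unique $T'$-periodic solution. Its time translates are also $T'$-periodic solutions, so it is stationary. Its density $\rho^E$ lies between two positive constants. By item 5 of Proposition 2.3, the function $\rho^E(H[\rho^E]+b_0+E)$ is constant almost everywhere. So $H[\rho^E]+b_0+E$ does not change sign. Its mean is $E$, and hence
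$$\big\|H[\rho^E-\phi]\big\|_{L^1}=\big\|H[\rho^E]+b_0\big\|_{L^1}\le4\pi|E| .$$
If this happened along a sequence $E\to0$, all Fourier coefficients of $\rho^E$ would converge to those of $\phi$. This would force $\phi\ge0$, which is false. The claim follows.

Now let $\omega=2\pi p/(qT)$ and $b(t,x)=\omega+b_0(x-\omega t)$. This drift is $T$-periodic, because $b_0$ is $2\pi/q$-periodic. The flow of $b+E$ is that of $b_0+E$ plus $\omega t$. Therefore $\alpha(E)=p/q+J(E)T$, which equals $p/q$ for small $E$. ∎

**Remark 6.4.** Let $L_q$ be the infimum of $L$ over the drifts that lock a reduced fraction with denominator $q$. Theorems 6.1 and 6.3 give
$$\frac q2\le L_q\le\frac q{2\log2}.$$
We have not determined the exact value of $L_q$. We also do not claim that the constant $4\sqrt2/3$ in (H2), or the exponent $1/3$ in Theorem 5.1, is optimal.
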